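# Complexity of Bradley-Manna-Sipma Ranking Functions for Loops with Branching Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic ranking function in the sense of Bradley, Manna and Sipma assigns one of its components to each path of a loop. When the paths are listed explicitly, deciding whether such a function exists is known to have the same complexity as for the two other standard classes of lexicographic-linear ranking functions. We ask what happens when the paths are left implicit, as the branches of a body given by a linear-constraint formula with auxiliary variables (and no precondition). Over both the rationals and the integers, the problem becomes EXPTIME-complete as soon as there are three state variables. With one or two it is coNP-complete, as it is for the other two classes with any number of variables. We then show that proving these loops terminating takes less than recognizing them, unless PSPACE = EXPTIME: there is a sound polynomial-space termination test that succeeds on all of them, and every such test is PSPACE-hard. Finally, the existence of a ranking function with a fixed number $d\ge2$ of components is $\Sigma_2^P$-complete, when the number of variables is part of the input.

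## 1 Introduction

A standard way to prove that a loop terminates is to exhibit a *ranking function*, a quantity that falls at each iteration and cannot fall forever. For numerical loops described by linear constraints, much of the work concerns *lexicographic-linear ranking functions* (LLRFs), which are tuples of affine functions. Three definitions are in common use. They are due to Alias, Darte, Feautrier and Gonnord [1] (ADFG), to Ben-Amram and Genaim [3] (BG), and to Bradley, Manna and Sipma [7] (BMS). In a BMS-LLRF each path of the loop is assigned a component, which is non-negative and decreasing on that path. The earlier components must not increase on the path, but they may be negative.

Ben-Amram and Genaim [4] compared the three classes on loops given as a list of paths. They found the existence problem to be equally hard for all three: polynomial-time over the rationals and coNP-complete over the integers. BMS-LLRFs stood out only when the number of components, called the *dimension*, was bounded.

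A program, however, does not list its paths. The four paths of the running example of [4] are what one gets by multiplying out two consecutive choices:

$$\big(\{x\ge0,\ x'\le x-1,\ y'=y\}\vee\{y\ge0,\ y'\le y-1,\ x'=x\}\big)\ \wedge\ \big(\{z'=z\}\vee\{z\ge0,\ z'\le z-1\}\big).$$

This loop has the BMS-LLRF $\langle x,y\rangle$, where the component is determined by the first choice. With $m$ consecutive choices there are $2^m$ paths. Analyzers therefore often keep the body as a formula, with auxiliary variables for intermediate values [6, 13]. We call a loop given in this way a *block loop*.

Our question is whether the three classes are still equally hard for block loops. They need not be. An ADFG- or BG-LLRF never needs more components than there are variables, whereas a BMS-LLRF may need one per path [4, Sect. 4]. Long ranking functions do not in themselves make existence hard to decide, though: they already occur with two variables, where we show the problem to be in coNP.

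The answer is given in Table 1. **With three state variables, existence of a BMS-LLRF is EXPTIME-complete** (Theorem 2). In particular it has no polynomial-time algorithm, and this conclusion needs no complexity assumption. In the hard instances each path subtracts a constant vector, under a guard of at most two inequalities. Hardness persists for ordinary branching code with six variables in total, and for unrollings of explicitly given loops (Corollary 1).

| LLRF type | Listed paths, $\mathbb Q$ | Listed paths, $\mathbb Z$ | Block loop, $n=1,2$ | Block loop, $n\ge3$ |
|---|---|---|---|---|
| ADFG | PTIME | coNP-complete | coNP-complete | coNP-complete |
| BG | PTIME | coNP-complete | coNP-complete | coNP-complete |
| BMS | PTIME | coNP-complete | **coNP-complete** | **EXPTIME-complete** |

*Table 1. Existence of an LLRF. The results for listed paths are from [1, 3, 4]. For block loops, $n$ counts state variables, and the results hold over both $\mathbb Q$ and $\mathbb Z$. The first two rows are included for comparison and are not claimed as new.*

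One might conclude that a termination prover as strong as BMS-LLRFs must solve an EXPTIME-hard problem. Unless PSPACE = EXPTIME, this is false. We give **a sound polynomial-space test that proves termination of every block loop that has a BMS-LLRF**, and of some others as well. We also show that every test with this guarantee is PSPACE-hard (Theorem 3).

Last, we revisit the dimension. For listed paths, a bound on the dimension makes the problem harder [4]. For block loops the effect is reversed, under the usual complexity assumptions: with a fixed bound $d\ge 2$ the problem is $\Sigma_2^P$-complete (Theorem 4).

## 2 Preliminaries

**Polyhedra.** We use the following fact [18, Th. 10.2 and Sect. 17.1].

> **(G)** Let $\mathcal Q\subseteq\mathbb Q^q$ be defined by finitely many inequalities, each of bit-size at most $b$. If $\mathcal Q$ is non-empty, it equals $\operatorname{conv}X+\operatorname{cone}Y$, where $X\subseteq\mathcal Q$, the members of $Y$ are integer recession directions of $\mathcal Q$, and all these vectors have bit-size polynomial in $q$ and $b$. The same holds for the convex hull of $\mathcal Q\cap\mathbb Z^q$, if non-empty, with $X\subseteq\mathcal Q\cap\mathbb Z^q$.

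The bound does not depend on the number of inequalities. We also need a standard consequence of Farkas' Lemma.

**Lemma 1.** *Let $C\subseteq\mathbb Q^q$ be a cone defined by finitely many inequalities $\mathbf a\cdot\mathbf u\ge0$. One can select at most $2q$ of them so that every solution of the selected ones is a difference of two members of $C$.*

*Proof.* Among the vectors $\mathbf a$ that vanish on all of $C$, choose a maximal linearly independent set $\mathbf a_1,\dots,\mathbf a_s$. The linear span of $C$, which is $C-C$, is defined by the equations $\mathbf a_i\cdot\mathbf u=0$. The vector $-\sum_i\mathbf a_i$ is non-negative on $C$. By Farkas' Lemma and Carathéodory's Theorem, it is a non-negative combination of at most $q$ of the given vectors. Select these and the $\mathbf a_i$. At a solution $\mathbf u$, the numbers $\mathbf a_i\cdot\mathbf u$ are non-negative and have a non-positive sum, so they are all zero. ∎

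**Block Loops.** Fix a domain $\mathbb D\in\{\mathbb Q,\mathbb Z\}$. A *block loop* is a formula built with $\wedge$ and $\vee$ from non-strict linear inequalities, with integer coefficients written in binary. It involves *state variables* $\mathbf x=(x_1,\dots,x_n)$, their primed copies $\mathbf x'$, and *auxiliary variables* $\mathbf z$. We write $N$ for its size, which is at least the number of variables.

A *path* $\pi$ is obtained by keeping one operand of every disjunction. It can be named with $O(N)$ bits, and it defines a polyhedron $\mathcal Q_\pi$ over $(\mathbf x,\mathbf x',\mathbf z)$. Its set of *transitions* $T_\pi$ consists of the pairs $(\mathbf x,\mathbf x')$ that extend to a point of $\mathcal Q_\pi$ with all coordinates in $\mathbb D$. Let $\Pi$ be the set of *feasible* paths, those with $T_\pi\ne\emptyset$. The loop *terminates* if there is no infinite sequence of consecutive transitions, from any initial state.

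The multipath linear-constraint (MLC) loops of [4] are the block loops in disjunctive normal form without auxiliary variables.

By (G), for $\pi\in\Pi$ we have
$$\operatorname{conv}T_\pi=\operatorname{conv}X_\pi+\operatorname{cone}Y_\pi .$$
Here we take for $X_\pi$ the projections of *all* $\mathbb D$-points of $\mathcal Q_\pi$ up to a suitable bit-size polynomial in $N$. Likewise, $Y_\pi$ consists of the projections of all its integer recession directions up to that size. These *generators* can be enumerated in polynomial space.

**Ranking Functions.** For an affine function $\rho(\mathbf x)=\vec\lambda\cdot\mathbf x+\lambda_0$ with rational coefficients, put $\Delta\rho=\rho(\mathbf x)-\rho(\mathbf x')$. We say that $\rho$ is

- *non-negative* on $\pi$ if $\rho(\mathbf x)\ge0$ throughout $T_\pi$;
- *non-increasing* on $\pi$ if $\Delta\rho\ge0$ throughout $T_\pi$;
- *decreasing* on $\pi$ if $\Delta\rho\ge1$ throughout $T_\pi$.

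It *ranks* $\pi$ if it is non-negative and decreasing on $\pi$. Each of the three properties amounts to one linear inequality in $(\vec\lambda,\lambda_0)$ per generator. For the first two properties these inequalities are homogeneous.

**Definition 1.** A tuple $\langle\rho_1,\dots,\rho_d\rangle$ is a *BMS-LLRF* if every $\pi\in\Pi$ can be assigned an index $i$ such that $\rho_i$ ranks $\pi$ and $\rho_1,\dots,\rho_{i-1}$ are non-increasing on $\pi$. It is an *ADFG-LLRF* if, in addition, all components are non-negative on all paths. A tuple is a *BG-LLRF* if every transition has an index $i$ such that $\Delta\rho_i\ge1$, and $\rho_j(\mathbf x)\ge0$ and $\Delta\rho_j\ge0$ for all $j\le i$.

Thus a block loop has an LLRF exactly when the list of its paths has one in the sense of [4]. (For ADFG-LLRFs it makes no difference whether indices are assigned to paths or to transitions [4, Sect. 2].) We write BMS-Block($\mathbb D$) for the problem of deciding whether a block loop has a BMS-LLRF.

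A *quasi-ranking function* (QLRF) for $S\subseteq\Pi$ is non-increasing on every path of $S$ and ranks at least one of them. A non-empty set without a QLRF is *stuck*.

**Proposition 1** ([4, Prop. 1]). *A loop has a BMS-LLRF if and only if no set of its paths is stuck. The same holds for ADFG-LLRFs if QLRFs are required to be non-negative on all of $\Pi$.*

*Proof.* If no set is stuck, repeatedly take a QLRF for the remaining paths and delete the paths that it ranks. Conversely, the first component of an LLRF that is assigned to a path of $S$ is a QLRF for $S$. ∎

**Lemma 2.** *There is a polynomial $p\ge1$ with the following property. Let $\mathcal H$ be the set of affine functions with integer coefficients of absolute value at most $2^{p(N)}$. If some function ranks the paths of $S_1\subseteq\Pi$ and is non-increasing on those of $S_2\subseteq\Pi$, then so does some member of $\mathcal H$.*

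*Proof.* The requirement is a system of inequalities of polynomial bit-size in $n+1$ unknowns. Take a small solution by (G) and multiply it by a common denominator. ∎

**Lemma 3.** *Suppose that the primed copies of some state variables $\mathbf y$ do not occur in a loop. Then declaring $\mathbf y$ auxiliary does not affect the existence of an LLRF of any of the three classes.*

*Proof.* A tuple that does not involve $\mathbf y$ is an LLRF in one reading if and only if it is in the other. Let $\rho_j$ be the first component of an LLRF that does involve $\mathbf y$. In any transition we can change $\mathbf y'$ so that $\Delta\rho_j<0$, without leaving the path. The index of the changed transition is then smaller than $j$. Since $\rho_1,\dots,\rho_{j-1}$ are unaffected by the change, they form an LLRF. ∎

## 3 When a Few Paths Suffice

In this section we treat the cases in which non-existence of an LLRF can be blamed on a small number of paths.

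**Theorem 1.** *Over both domains, existence of an ADFG-LLRF or of a BG-LLRF for a block loop is coNP-complete, whether $n\ge1$ is fixed or part of the input. BMS-Block($\mathbb D$) is coNP-complete for $n=1$ and $n=2$.*

**Lemma 4.** *If a loop has no ADFG-LLRF (resp. BG-LLRF), then some set of at most $2n+3$ of its paths has none. If $n\le2$ and the loop has no BMS-LLRF, then some set of at most four paths has none.*

*Proof.* *BMS.* Let $S$ be stuck, and let $V$ be the set of vectors $\mathbf x-\mathbf x'$, where $(\mathbf x,\mathbf x')$ ranges over the generators of paths in $S$. A function is non-increasing on $S$ exactly when $\vec\lambda$ is non-negative on $\operatorname{cone}V$. In dimension at most two, $\operatorname{cone}V$ is generated by at most four members of $V$ [11]. Choose a non-empty $S_0\subseteq S$ of at most four paths that supplies them. A QLRF for $S_0$ would be a QLRF for $S$, so $S_0$ is stuck.

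*ADFG.* Let $C(S)$ be the cone of functions that are non-negative on $\Pi$ and non-increasing on $S$. By Proposition 1 there is a non-empty $S$ such that no member of $C(S)$ is decreasing on a path of $S$. Apply Lemma 1 to $C(S)$. Let $\Pi_0$ consist of the at most $2n+2$ paths that supply the selected inequalities, together with one path of $S$.

Suppose that $f$ is non-negative on $\Pi_0$ and non-increasing on $S\cap\Pi_0$. Then $f=\rho_1-\rho_2$ with $\rho_1,\rho_2\in C(S)$. If $f$ were decreasing on a path of $S$, so would be $\rho_1=f+\rho_2$. Hence $\Pi_0$ has no ADFG-LLRF.

*BG.* The rational MLC loop with paths $\operatorname{conv}T_\pi$ has no BG-LLRF either. We use the following outcome of the complete synthesis algorithm of [3, Sect. 5]. There are sets $F_\pi$, each empty or a face of $\operatorname{conv}T_\pi$, and not all empty, such that every function that is non-negative and non-increasing on $\bigcup F_\pi$ has $\Delta\rho=0$ there.

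Apply Lemma 1 to the cone of these functions. Let $\Pi_0$ consist of the paths that supply the selected inequalities, together with one path with $F_\pi\neq\emptyset$. Put $T=\bigcup_{\pi\in\Pi_0}(T_\pi\cap F_\pi)$, and note that $F_\pi=\operatorname{conv}(T_\pi\cap F_\pi)$.

Suppose that $\Pi_0$ has a BG-LLRF, and let $i$ be the least index of a transition in $T$. Then $\rho_i$ is non-negative and non-increasing on $T$, so it satisfies the selected inequalities. It follows that $\Delta\rho_i=0$ on $T$, contrary to the choice of $i$. ∎

*Proof of Theorem 1.* To certify non-existence, guess the paths given by Lemma 4. By Lemma 3 they can be regarded as an MLC loop with state variables $(\mathbf x,\mathbf z)$. For MLC loops, non-existence is in NP for all three classes [4, Table 1].

For hardness, take a 3CNF formula, write its literals as equations $z=1$ and $z=0$ on auxiliary variables, and conjoin $\mathbf x'=\mathbf x$. If the formula is satisfiable, the loop does not terminate. Otherwise it has no transitions. ∎

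## 4 Complexity of BMS-Block($\mathbb D$)

**Theorem 2.** *For $\mathbb D\in\{\mathbb Q,\mathbb Z\}$, BMS-Block($\mathbb D$) is EXPTIME-complete. It is EXPTIME-hard for every fixed $n\ge3$.*

For inclusion in EXPTIME, list $\Pi$ and all generators, and run the deletion procedure of Proposition 1. There are exponentially many rounds. Each solves exponentially many linear programs of exponential size.

For hardness it suffices, by Lemma 3, to treat $n=3$. The idea is to make the deletion procedure evaluate a Boolean network, with "deleted" standing for "true". We place the updates of the paths on a parabola, so that a linear function can single out any one of them. For integers $t$ and $a$, define
$$\mathbf v_t=(1,t,t^2),\qquad f_a(\mathbf x)=(a^2-1)x_1-2a\,x_2+x_3 .$$
Then
$$f_a(\mathbf v_t)=(t-a)^2-1=\begin{cases}-1&\text{if } t=a,\\ 0&\text{if } t=a\pm1,\\ \ge3&\text{otherwise.}\end{cases}\tag{1}$$
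Thus, among the updates $\mathbf x'=\mathbf x-\mathbf v_t$, the only one that increases $f_a$ is the one with $t=a$.

*Example 1.* Let $k\ge2$. For $t=0,2,\dots,2k-2$, take a path with update $\mathbf x'=\mathbf x-\mathbf v_t$ and guard $f_{t^+}(\mathbf x)\ge0$, where $t^+=(t+2)\bmod 2k$. Only positive multiples of $f_{t^+}$, plus a constant, can rank this path. So the path can be deleted exactly when path $t^+$ is absent. The set of all $k$ paths is stuck, and no proper subset is. Hence Lemma 4 has no analogue for BMS-LLRFs in three variables.

**Gate systems.** A *gate system* has gates $0,\dots,2^m-1$. Each gate $g$ has a type, which is ONE, AND or OR, and two input gates $\ell(g)$ and $r(g)$. Cycles are allowed. The system is specified by a Boolean circuit that computes the type and the inputs from $g$. The *true* gates form the least set that contains every ONE gate, every AND gate with two true inputs, and every OR gate with a true input.

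**Lemma 5.** *(a) Deciding whether all gates are true is EXPTIME-hard. (b) It is PSPACE-hard for systems that have no OR gates and satisfy $\ell=r$.*

*Proof.* (a) Take an alternating polynomial-space machine for an EXPTIME-complete language [8], in which every non-halting configuration has two successors. Encode configurations as strings of a fixed polynomial length, and let $c_0$ be the initial one. Call a configuration *winning* if the machine accepts from it.

For each string $c$ introduce gates $\alpha_c$ and $\beta_c$. The gate $\beta_c$ is the OR of $\alpha_c$ and $\alpha_{c_0}$. The gate $\alpha_c$ is

- a ONE gate, if $c$ is halting and accepting;
- the AND (resp. OR) of $\beta_{c'}$ and $\beta_{c''}$, if $c$ is universal (resp. existential) with successors $c'$ and $c''$;
- an AND gate with both inputs $\beta_{c_0}$, in all other cases.

By induction, $\alpha_c$ is true for every winning $c$. If $\alpha_{c_0}$ is true, then all $\beta_c$ are true, and hence so are all gates. Conversely, when gates are marked true one at a time, every gate marked up to and including $\alpha_{c_0}$ belongs to a winning configuration. So all gates are true exactly when $c_0$ is winning.

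(b) Take a deterministic polynomial-space machine for a PSPACE-complete language, with a step counter that makes it halt from every configuration. Use one gate per string. Accepting halting configurations, and strings that are not configurations, are ONE gates. Every other configuration is an AND gate. Both its inputs are its successor, or $c_0$ if it is halting and rejecting. If the machine accepts from $c_0$, every chain of inputs reaches a ONE gate. Otherwise $c_0$ lies on a cycle of AND gates and is not true. ∎

**Paths.** A gate $g$ contributes three paths $\mathcal P_t$: a *gate path*, with $t=5g$, and two *ports*, with $t=5g+2$ and $t=5g+3$. Path $\mathcal P_t$ has the update $\mathbf x'=\mathbf x-\mathbf v_t$ and the guard shown below. All guards hold at $\mathbf x=\mathbf 0$, so all the paths are feasible.

| $t$ | Guard | Removable from $S$ iff |
|---|---|---|
| $5g+2$ | $f_{5\ell(g)}\ge0$ | $5\ell(g)\notin S$ |
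| $5g+3$ | $f_{5r(g)}\ge0$ | $5r(g)\notin S$ |
| $5g$, type ONE | $x_1\ge0$ | always |
| $5g$, type AND | $f_{5g+2}+f_{5g+3}\ge0$ | $5g+2\notin S$ and $5g+3\notin S$ |
| $5g$, type OR | $f_{5g+2}\ge0\ \wedge\ f_{5g+3}\ge0$ | $5g+2\notin S$ or $5g+3\notin S$ |

We identify paths with their numbers, and call $t\in S$ *removable from $S$* if some function ranks $\mathcal P_t$ and is non-increasing on $S$.

**Lemma 6.** *The last column of the table is correct, over both domains.*

*Proof.* Let $\rho$ have linear part $h$. On $\mathcal P_s$ we have $\Delta\rho=h(\mathbf v_s)$. Suppose that $\rho$ ranks $\mathcal P_t$. The guard is a cone, and every rational point in it has arbitrarily large integer multiples. So $h$ is non-negative on the guard. By Farkas' Lemma, $h$ is a non-negative combination of the guard functions, and it is not zero because $\rho$ is decreasing.

Conversely, each guard function of $\mathcal P_t$ is at least $1$ at $\mathbf v_t$, and so ranks $\mathcal P_t$. This follows from (1), because the number of a port differs by at least $2$ from every multiple of $5$. It remains to see which of the combinations are non-increasing on $S$.

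- For a port that reads gate $u$, the function $h$ is a positive multiple of $f_{5u}$. It is negative at $\mathbf v_s$ only for $s=5u$.
- For a ONE gate, $h=x_1$ equals $1$ at every $\mathbf v_s$.
- For an AND gate, put $a=5g+2$. Then $h$ is a positive multiple of $f_a+f_{a+1}$, which is negative at $\mathbf v_s$ exactly for $s\in\{a,a+1\}$.
- For an OR gate, $h=\mu f_a+\nu f_{a+1}$ with $\mu,\nu\ge0$. Then $h(\mathbf v_a)=-\mu$ and $h(\mathbf v_{a+1})=-\nu$. If both ports are in $S$, this forces $h=0$. If port $b$ is absent, $h=f_b$ works. ∎

**Lemma 7.** *The paths $\mathcal P_t$ have a BMS-LLRF if and only if all gates are true.*

*Proof.* Suppose that some gate is not true. Let $S$ consist of the paths of the gates that are not true, and of the ports that read such gates. By Lemma 6 nothing is removable from $S$, so $S$ is stuck.

Conversely, let nothing be removable from $S$. If $5u\notin S$, then by Lemma 6 no port that reads $u$ is in $S$. Induction on the order in which gates become true, using Lemma 6 again, shows that $5g\notin S$ for every true gate $g$. If all gates are true, $S$ therefore contains no gate path and no port, and is empty. Now apply Proposition 1. ∎

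**The formula.** From the given circuit we construct, in polynomial time, a circuit $K$ whose input is a gate and a choice of one of its three paths. Its output consists of nine integers: the coordinates of $\mathbf v_t$ and the coefficients of two guard functions. (A single guard function is repeated.) We use two's complement, so each output has the form $\sum_j\omega_jb_j$, with output bits $b_j$ and fixed weights $\omega_j=\pm2^j$.

Introduce an auxiliary variable for every wire of $K$. For an input wire $b$, write $b=0\vee b=1$. For each node of $K$, write the disjunction of the rows of its truth table. To multiply an output $\sum_j\omega_jb_j$ by a variable $x$, introduce auxiliary variables $y_j$ with
$$(b_j=0\wedge y_j=0)\ \vee\ (b_j=1\wedge y_j=x),\tag{2}$$
so that the product is $\sum_j\omega_jy_j$. The guard and the update can now be written as linear constraints.

The conjunction of all these formulas is a block loop of polynomial size, with three state variables. A feasible path fixes the input of $K$, and with it the value of every wire. Its transitions are then exactly those of the corresponding $\mathcal P_t$, and every $\mathcal P_t$ arises in this way. Together with Lemmas 5(a) and 7, this proves Theorem 2. ∎

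Next we show that the hardness does not depend on having many auxiliary variables.

**Corollary 1.** *Over both domains, existence of a BMS-LLRF is EXPTIME-complete for each of the following inputs.*

1. *A loop with six variables in total, whose body is built from affine assignments, non-strict linear* `assume` *statements, sequencing and nondeterministic choice. Its paths are the control paths of the body.*
2. *An MLC loop with seven variables and a number $m$ in unary. The question concerns the $m$-fold unrolling, whose paths are the compositions of $m$ paths of the loop.*

*Proof.* Both inputs become block loops of polynomial size when intermediate values are named by auxiliary variables. It remains to prove hardness.

(1) We use $x_1,x_2,x_3$ and temporaries $w,u,y$. Wire $j$ of $K$ is stored as bit $j$ of $w$. To test this bit, set $u:=w$. Then, for each higher position $i$ in descending order, subtract $2^i$ from $u$ if $u\ge2^i$. Finally test $u\ge2^j$. Each test is a choice between assuming $u\ge2^i$ and assuming $u\le2^i-1$. These cases are exhaustive, since $u$ is an integer constant on every control path.

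The body sets $w:=0$, chooses the input bits of $K$, and computes the other wires in order. For each guard function it sets $y:=0$, adds $\omega_jx_i$ to $y$ for each set bit $j$ of the coefficient of $x_i$, and assumes $y\ge0$. It then subtracts $\mathbf v_t$ from $\mathbf x$, bit by bit.

On $\mathbf x$, the feasible control paths act as the $\mathcal P_t$. None of them constrains the initial values of $w,u,y$, so a function that ranks one of them does not involve these variables. Hence the QLRFs are the same as before.

(2) Pad the control-flow graph of this body with skip edges, so that all routes from entry to exit have the same length $m$. Number its nodes by positive integers, and add a variable $\mathit{pc}$. For every edge $(i,j)$ and every sign $\varepsilon=\pm1$, make a path from the constraints of the edge and $\mathit{pc}=\varepsilon i$, $\mathit{pc}'=\varepsilon j$.

A feasible composition of $m$ such paths runs from entry to exit. So the unrolling has two twins for each $\mathcal P_t$, which change $\mathit{pc}$ by opposite amounts. A BMS-LLRF for the $\mathcal P_t$ is clearly one for the unrolling.

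Conversely, let $S$ be stuck, and suppose that the set of all twins of its members has a QLRF. This function has the form $\rho(\mathbf x)+\mu\cdot\mathit{pc}$. Averaging over twins shows that $\Delta\rho\ge0$ on $S$, and that $\Delta\rho\ge\frac12$ on a path of $S$ where $\rho$ is bounded below. So $2\rho$ plus a constant is a QLRF for $S$, a contradiction. ∎

## 5 A Polynomial-Space Termination Test

A BMS-LLRF is usually sought only in order to prove termination. In this section we determine the cost of that weaker task. Call a set of block loops a *BMS-complete test* if all its members terminate and it contains every loop that has a BMS-LLRF.

**Theorem 3.** *Over both domains, there is a BMS-complete test in PSPACE. Every BMS-complete test is PSPACE-hard, even on loops with three state variables.*

The test records the signs of all the functions of the set $\mathcal H$ of Lemma 2. Around a cycle of sign patterns, a non-increasing function that is non-negative somewhere is non-negative everywhere. This is the feature that distinguishes ADFG-LLRFs, and it lets us use Lemma 1 once more.

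**The graph.** The *signature* of $\mathbf u\in\mathbb Q^n$ is $\sigma(\mathbf u)=\{f\in\mathcal H\mid f(\mathbf u)\ge0\}$. The nodes of our graph are the signatures. For $\pi\in\Pi$, there is an edge from $A$ to $B$ with label $\pi$ if

- **(E1)** every $f\in\mathcal H$ that is non-negative on $\pi$ belongs to $A$; and
- **(E2)** every $f\in B$ that is non-increasing on $\pi$ belongs to $A$.

A transition $(\mathbf x,\mathbf x')\in T_\pi$ gives such an edge from $\sigma(\mathbf x)$ to $\sigma(\mathbf x')$.

**Definition 2.** An *obstruction* consists of a node $A$, a set $S_0$ of at most $2n+2$ paths, and a non-empty closed walk $W$ through $A$, such that

- **(O1)** every path of $S_0$ is a label on $W$; and
- **(O2)** no $f\in A$ that is non-increasing on $S_0$ is decreasing on any label of $W$.

The test accepts a loop if it has no obstruction.

**Lemma 8.** *A loop with a BMS-LLRF has no obstruction.*

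*Proof.* Let $A,S_0,W$ satisfy (O1), and let $S\supseteq S_0$ be the set of labels on $W$. By Proposition 1 and Lemma 2, $S$ has a QLRF $f\in\mathcal H$, which ranks some $\pi\in S$. By (E1), $f$ belongs to the source of an edge of $W$ labeled $\pi$. Applying (E2) backwards around $W$, we find that $f$ belongs to every node of $W$, including $A$. This violates (O2). ∎

**Lemma 9.** *A non-terminating loop has an obstruction.*

*Proof.* An infinite run gives an infinite walk in the graph. The graph is finite, so after dropping a prefix we may assume that every edge that occurs does so infinitely often. Let $S$ be the set of labels of these edges, and let $A$ be the first node. Let $W$ be a segment of the walk, from $A$ to $A$, that contains all these edges.

Let $C\subseteq\mathbb Q^{n+1}$ consist of the non-negative combinations of members of $A$ that are non-increasing on $S$. A function in $C$ never increases along the run, and it is non-negative at each of the infinitely many visits to $A$. Therefore it is not decreasing on any path of $S$.

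The cone $C$ is defined by finitely many homogeneous inequalities: those that define $\operatorname{cone}A$, and those supplied by the paths of $S$. Apply Lemma 1, and let $S_0$ be the set of paths that supply selected inequalities. Then $|S_0|\le2n+2$, and (O1) holds.

If $f\in A$ is non-increasing on $S_0$, it satisfies all the selected inequalities. So $f=\rho_1-\rho_2$ with $\rho_1,\rho_2\in C$. Were $f$ decreasing on a path of $S$, the same would hold for $\rho_1=f+\rho_2$. This proves (O2). ∎

**Lemma 10.** *Existence of an obstruction is decidable in polynomial space.*

*Proof.* We first show that every signature $A=\sigma(\mathbf u)$ is the signature of a point of polynomial bit-size. Consider the system in unknowns $(\mathbf y,\eta)$ that consists of $\eta\ge1$ and, for each $(\vec\lambda,\lambda_0)\in\mathcal H$, the inequality
$$\vec\lambda\cdot\mathbf y+\lambda_0\eta\ge0\ \text{ if }(\vec\lambda,\lambda_0)\in A,\qquad \vec\lambda\cdot\mathbf y+\lambda_0\eta\le-1\ \text{ otherwise.}$$
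A large multiple of $(\mathbf u,1)$ solves it. By (G) there is a small solution, and $\sigma(\mathbf y/\eta)=A$.

Represent nodes by such points. By enumerating $\mathcal H$ and the generators, we can check in polynomial space whether two points have the same signature, whether a path is feasible, whether (E1) and (E2) hold, and whether a given label is allowed by (O2).

Now guess $A$ and $S_0$, and then guess $W$ one edge at a time. We only need to remember the current node and which members of $S_0$ have been seen. This is a nondeterministic polynomial-space procedure, so Savitch's Theorem applies. ∎

Lemmas 8–10 prove the first half of Theorem 3. By Theorem 1, the test can also be made to accept all loops with a BG-LLRF, within the same space bound. Even without this addition it goes beyond BMS-LLRFs.

*Example 2.* Take the paths $\{x\ge1,\ y\ge0,\ x'=x,\ y'=y-1\}$ and $\{x\le-1,\ y\le0,\ x'=x,\ y'=y+1\}$. A function that is non-increasing on both does not involve $y$, so the pair is stuck. If a closed walk used both labels, then by (E1) and (E2) its nodes would contain both $x-1$ and $-x-1$, which no signature does. A walk with a single label violates (O2), with $f=y$ or $f=-y$. So the test accepts.

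For the second half of Theorem 3, take a gate system as in Lemma 5(b). Use the paths of Sect. 4, but with the update
$$\mathbf x'=\mathbf x-\kappa\,\mathbf v_t,\qquad\kappa\ge1,$$
where $\kappa$ is an auxiliary variable. The products are expressed by (2). We now have $\Delta\rho=\kappa\,h(\mathbf v_t)$. So the functions that are non-increasing, or decreasing, on a path are the same as before, and Lemma 7 still holds. If all gates are true, the loop has a BMS-LLRF, and every BMS-complete test accepts it.

Otherwise there is a cycle of AND gates. Let $g$ be on this cycle, and let $u=\ell(g)$ be its input. By (1), a step along $\mathcal P_{5u}$ raises $f_{5u}$ by $\kappa$. For a large enough integer $\kappa$, this enables $\mathcal P_{5g+2}$. A step along $\mathcal P_{5g+2}$ raises $f_{5g+2}+f_{5g+3}$ by $\kappa$, and for large enough $\kappa$ it enables $\mathcal P_{5g}$.

Starting at $\mathbf 0$, where all guards hold, we can thus go around the cycle forever. So every BMS-complete test rejects the loop. This concludes the proof of Theorem 3. ∎

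## 6 Complexity of the Bounded-Dimension Problem

**Theorem 4.** *Fix $d\ge2$. Over both domains, deciding whether a block loop has a BMS-LLRF of dimension at most $d$ is $\Sigma_2^P$-complete, when $n$ is part of the input.*

For inclusion, fix the assignment of paths to components. Each component can then be replaced by a member of $\mathcal H$, by Lemma 2. So we guess $d$ members of $\mathcal H$. The guess is wrong exactly when there is a feasible path that, for each $i\le d$, has a generator violating one of the conditions for index $i$. This is an NP condition.

Hardness over $\mathbb Z$ is known, even for MLC loops [4, Sect. 6]. The following simplified form of that reduction works over $\mathbb Q$ too. We reduce from the truth of sentences $\exists\mathbf b\,\forall\mathbf c\ \neg\phi(\mathbf b,\mathbf c)$, with $\phi$ in 3CNF and $\mathbf b=(b_1,\dots,b_m)$, which is $\Sigma_2^P$-complete [19]. We begin with $d=2$.

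**Variables.** The state variables are $w$, and $y_{v,a}$ for $1\le v\le m$ and $a\in\{0,1\}$.

**Paths.** Each path decrements some variables by $1$ and keeps the others unchanged.

- $\Omega$ requires all variables to be non-negative, and decrements $w$.
- $\Psi_{v,a}$ requires all variables except $y_{v,1-a}$ to be non-negative, and decrements $y_{v,a}$.
- $\Phi_{\mathbf b}$ is present for each $\mathbf b$ such that $\phi(\mathbf b,\cdot)$ is satisfiable. It requires all variables except $w$ to be non-negative, and decrements $y_{v,1-b_v}$ for all $v$.

One formula of polynomial size describes all the $\Phi_{\mathbf b}$. It uses auxiliary variables for $\mathbf b$ and $\mathbf c$, each restricted to $\{0,1\}$ by a disjunction, together with the clauses of $\phi$ and the updates $y'_{v,0}=y_{v,0}-b_v$ and $y'_{v,1}=y_{v,1}-1+b_v$.

Suppose that there is a BMS-LLRF of dimension two. A function that ranks a path cannot involve a variable that the path leaves unconstrained. It must involve a variable that the path decrements. Hence $\Psi_{v,0}$ and $\Psi_{v,1}$ are assigned different components, and so are $\Omega$ and any $\Phi_{\mathbf b}$.

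Let $\rho$ be the component not assigned to $\Omega$, and let $a_v$ be such that $\rho$ ranks $\Psi_{v,a_v}$. Then $\rho$ involves none of the variables $y_{v,1-a_v}$, and cannot rank $\Phi_{\mathbf a}$. So $\Phi_{\mathbf a}$ is absent, and the sentence is true.

Conversely, let $\phi(\mathbf a,\cdot)$ be unsatisfiable, and consider
$$\Big\langle\, w+\sum_vy_{v,1-a_v},\ \ \sum_vy_{v,a_v}\Big\rangle .$$
Both components are non-increasing on all paths. The first ranks $\Omega$ and every $\Psi_{v,1-a_v}$. The second ranks every $\Psi_{v,a_v}$, and every $\Phi_{\mathbf b}$ with $\mathbf b\ne\mathbf a$.

For $d>2$, add $d-2$ variables. Give each a path that requires only that variable to be non-negative, decrements it, and changes nothing else. In all other paths the variable is unconstrained and unchanged. Each new path is ranked by its variable, and a function that ranks it can rank no other path. So exactly two components remain for the original paths. This concludes the proof of Theorem 4. ∎

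## 7 Related Work

BMS-LLRFs were introduced in [7], together with a search for supporting invariants. They are used in provers that discover paths one counterexample at a time [10, 14]. Their complexity for listed paths was settled in [4], from which we take Proposition 1 and the outline of the reduction in Sect. 6. The area is surveyed in [5]. To our knowledge, their complexity for implicitly given paths has not been studied. The extension to control-flow graphs mentioned in [4] is a different problem, since it ranks individual edges and not whole paths through the body.

The closest work on the input format is that of Gonnord, Monniaux and Radanne [13]. They give a complete synthesis method for LLRFs with non-negative components, on large-block encodings [6], which avoids expanding the formula into paths. The ADFG and BG parts of Theorem 1 should be read alongside their work, and our proof is a variation on the small witnesses of [3]. Theorem 2 shows that no complete method for BMS-LLRFs can run in polynomial time with an SMT oracle for linear arithmetic, unless $\mathrm P^{\mathrm{NP}}=\mathrm{EXPTIME}$.

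That a succinct input often raises complexity by an exponential is classical [17], and Lemma 5 is a routine instance. The specific content of Theorem 2 is that this happens for just one of the three classes, and exactly from three variables on. Placing points on a parabola, so that linear inequalities can separate them individually, is a standard device. Monniaux [16] uses it in an undecidability proof for polyhedral invariants. Zhao, Zhao and Gan [20] recently proved EXPTIME-completeness for a different ranking problem, namely binary thresholds on the depth of multiphase ranking functions for single-path loops.

The test of Sect. 5 combines two familiar ideas: analyzing strongly connected parts of a graph separately [9], and refining the control flow by predicates [12]. Guessing a bad cycle in an exponentially large graph is also how size-change termination is placed in PSPACE [15]. What Theorem 3 adds is that one fixed family of predicates is complete for BMS-LLRFs, and that $2n+2$ paths summarize a bad cycle. Lower bounds that apply to every method subsuming a given one appear in Ben-Amram's work on loops with preconditions [2].

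## 8 Conclusion

The three classes of LLRFs have existence problems of equal complexity when the paths are listed, but this agreement depends on the listing. For ADFG- and BG-LLRFs, a failure is always explained by linearly many paths, and a branching body leads only to coNP. For BMS-LLRFs this remains so with two state variables. With three, the order in which paths can be ranked encodes arbitrary exponential-time computations.

For a tool designer, the results distinguish three tasks. Searching for a BMS-LLRF of fixed dimension $d\ge2$ is $\Sigma_2^P$-complete. Proving termination of all loops that have a BMS-LLRF can be done in PSPACE, and is PSPACE-hard. Recognizing exactly those loops is EXPTIME-complete. Our polynomial-space test enumerates all functions with small coefficients and is not meant to be run as it stands. It would be interesting to know whether its predicates can be discovered on demand, without losing completeness.
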